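\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\psd}[1]{\mathbb{S}^{#1}_+}
\newcommand{\SDD}[1]{\mathsf{SDD}^{#1}}
\newcommand{\ddsos}{\mathsf{DDSOS}}
\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}

\begin{document}
\title{Second-Order Cones and Scaled Diagonal Dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Ding and Lim that scaled diagonally dominant (SDD) programming and second-order cone programming (SOCP) are equivalent. This is the result that makes their hierarchy of $k$th order cone programs pass through SOCP on its way from LP to SDP. One direction follows from an explicit scaling and the other from an induction that eliminates one variable. The proof is self-contained and uses no eigenvalues, irreducible blocks, Perron--Frobenius theory, or limits.
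\end{abstract}
\maketitle

\section{Introduction}

Given a linear optimization problem over the SDD matrices, we will show by elementary algebra that it can be written as an SOCP, and that every SOCP can be written as such a problem. This equivalence is due to Ding and Lim \cite[Theorem~3.3]{DL18}, with the first direction going back to Ahmadi and Majumdar \cite{AM19}. It is the case $k=2$ of the statement that the $k$th order cone programs on $d\times d$ matrices give LP, SOCP, and SDP for $k=1,2,d$. The other two cases hold by definition.

In \cite{DL18} both directions rest on one fact: a symmetric matrix whose comparison matrix is positive semidefinite is SDD. It is proved there by shifting the spectrum to obtain a nonnegative matrix, permuting that matrix into irreducible blocks, and applying the Perron--Frobenius theorem to each block. Johnston and MacLean \cite{JM19} also use a spectral shift and a Perron vector. The earlier treatment by Boman, Chen, Parekh, and Toledo \cite{BCPT05}, which is the one cited in \cite{AM19} and recently in \cite{HX26}, goes through the theory of possibly singular $H$-matrices. We keep the $2\times2$ blocks, the comparison matrix, and the arrow matrix used in \cite{DL18}, and simplify the argument in three places:
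\begin{enumerate}[\upshape (i)]
\item from SDD to SOCP, a single block matrix identity replaces the spectral shift, the irreducible decomposition, and the Perron--Frobenius theorem;
\item from SOCP to SDD, the fact above is not needed at all, since the scaling can be written down;
\item the two forms of an SDD program are linked to SOCP by one cycle of reductions, without the general theory of higher-order cones.
\end{enumerate}
The whole proof is in Sections~\ref{sec:sdd} and~\ref{sec:soc}, where citations serve only as attribution. Section~\ref{sec:sos} restates the result for polynomials, and the Appendix has an optional second proof of the key lemma.

\subsection*{Notations}
All matrices are real. We write $\mathbb{S}^d$ for the symmetric $d\times d$ matrices and $\psd{d}$ for the positive semidefinite ones. The vector inequalities $v\ge0$ and $v>0$ are entrywise. The block diagonal matrix with blocks $X_1,\dots,X_s$ is $\diag(X_1,\dots,X_s)$, and a vector in such a list contributes its entries as $1\times1$ blocks. The \emph{comparison matrix} $M(A)$ of $A=[a_{ij}]\in\mathbb{S}^d$ has diagonal entries $a_{ii}$ and off-diagonal entries $-|a_{ij}|$.

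\section{Scaled diagonally dominant cone}\label{sec:sdd}

We first recall the two cones to be compared.

\begin{definition}
The \emph{$k$th order cone} $(\psd{d})_k$ consists of all sums of matrices in $\psd{d}$ that each vanish outside a principal submatrix of order at most $k$. The set $\SDD{d}$ consists of all $A\in\mathbb{S}^d$ that have a \emph{scaling}, i.e., a vector $v>0$ with
\begin{equation}\label{eq:sdd}
a_{ii}v_i\ \ge\ \sum\nolimits_{j\ne i}|a_{ij}|v_j,\qquad i=1,\dots,d.
\end{equation}
\end{definition}

In matrix form, \eqref{eq:sdd} reads $M(A)v\ge0$. For a block diagonal matrix these inequalities separate by blocks, so
\begin{equation}\label{eq:block}
\diag(X,Y)\in\SDD{r+s}\iff X\in\SDD{r}\text{ and }Y\in\SDD{s},\qquad\quad \SDD{1}=\mathbb{R}_+,
\end{equation}
for all $X\in\mathbb{S}^r$ and $Y\in\mathbb{S}^s$. The next lemma describes $\SDD{d}$ by second-order cone constraints. Its statement is known from \cite[Theorems~8 and~9]{BCPT05}, \cite[Lemma~3.8]{AM19}, and \cite[Lemmas~3.1 and~3.2]{DL18}.

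\begin{lemma}\label{lem:char}
For $A\in\mathbb{S}^d$, the following are equivalent:
\begin{enumerate}[\upshape (i)]
\item $A\in\SDD{d}$;
\item there are real numbers $w_{ij}$, $i\ne j$, such that
\begin{equation}\label{eq:lift}
\sum\nolimits_{j\ne i}w_{ij}\le a_{ii}\quad\text{for all } i,\qquad
\|(2a_{ij},\,w_{ij}-w_{ji})\|_2\le w_{ij}+w_{ji}\quad\text{for all } i<j;
\end{equation}
\item $M(A)\in\psd{d}$.
\end{enumerate}
In particular, $\SDD{d}=(\psd{d})_2$.
\end{lemma}

The only substantial implication is (iii)$\Rightarrow$(i). The scaling has to be strictly positive even when $M(A)$ is singular, so one cannot simply take a limit of scalings of nearby matrices. We construct it one coordinate at a time.

\begin{lemma}\label{lem:elim}
If $M\in\psd{d}$ has nonpositive off-diagonal entries, then $Mv\ge0$ for some $v>0$.
\end{lemma}

\begin{proof}
We use induction on $d$. For $d=1$ take $v=1$. For $d>1$ write
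\[
M=\begin{bmatrix}a&-b^\tp\\-b&C\end{bmatrix},\qquad a\ge0,\quad b\ge0.
\]
If $b=0$, choose $y>0$ with $Cy\ge0$ by induction and take $v=(1,y)$. Otherwise some $b_j>0$, and $ac_{jj}\ge b_j^2$ gives $a>0$. Put $S\coloneqq C-bb^\tp/a$. For every $y\in\mathbb{R}^{d-1}$, the vector
\[
v=\begin{bmatrix}b^\tp y/a\\ y\end{bmatrix}
\qquad\text{satisfies}\qquad
Mv=\begin{bmatrix}0\\ Sy\end{bmatrix}.
\]
Hence $y^\tp Sy=v^\tp Mv\ge0$, so $S\in\psd{d-1}$. The off-diagonal entries of $S$ are nonpositive because $b\ge0$. By induction we may choose $y>0$ with $Sy\ge0$. Then $b^\tp y\ge b_jy_j>0$, so $v>0$ and $Mv\ge0$.
\end{proof}

That Gaussian elimination preserves this sign pattern is classical. It underlies the usual inductive proof of the Hawkins--Simon criterion \cite{HS49} and is a standard tool for $M$-matrices, both nonsingular \cite{FP62} and singular \cite{FP81,VC81}. Our observation is that this step alone suffices here. Semidefiniteness forces a zero pivot to have a zero row, so singular and reducible matrices require nothing beyond the trivial case $b=0$.

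\begin{proof}[Proof of Lemma~\ref{lem:char}]
By squaring, the norm inequality in \eqref{eq:lift} is equivalent to
\begin{equation}\label{eq:two}
w_{ij}\ge0,\quad w_{ji}\ge0,\quad w_{ij}w_{ji}\ge a_{ij}^2,
\qquad\text{i.e.,}\qquad
\begin{bmatrix}w_{ij}&a_{ij}\\a_{ij}&w_{ji}\end{bmatrix}\in\psd{2}.
\end{equation}
If $v$ is a scaling of $A$, then $w_{ij}\coloneqq|a_{ij}|v_j/v_i$ satisfies \eqref{eq:two}, and dividing \eqref{eq:sdd} by $v_i$ gives $\sum_{j\ne i}w_{ij}\le a_{ii}$. So (i) implies (ii). If (ii) holds, then for every $x\in\mathbb{R}^d$,
\[
x^\tp M(A)x\ \ge\ \sum\nolimits_{i<j}\bigl(w_{ij}x_i^2-2|a_{ij}|x_ix_j+w_{ji}x_j^2\bigr)\ \ge\ 0,
\]
each summand being nonnegative by \eqref{eq:two}. So (ii) implies (iii). Lemma~\ref{lem:elim} applied to $M(A)$ shows that (iii) implies (i).

The last assertion is trivial for $d=1$. For $d\ge2$, a decomposition of $A$ in $(\psd{d})_2$ amounts to a choice of blocks \eqref{eq:two} with $\sum_{j\ne i}w_{ij}=a_{ii}$ for all $i$. Such a choice exists exactly when (ii) holds, since increasing a $w_{ij}$ preserves \eqref{eq:two}.
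\end{proof}

The proof finds a scaling of any SDD matrix in $O(d^3)$ arithmetic operations. Unlike a Perron vector, this scaling is always rational when the matrix is.

\section{Second-order cone}\label{sec:soc}

An \emph{SDD program} in standard form is
\begin{equation}\label{prog:std}
\begin{aligned}
&\text{minimize}&&\tr(C_0X)\\
&\text{subject to}&&\tr(C_iX)=\beta_i,\quad i=1,\dots,p,\\
&&&X\in\SDD{d},
\end{aligned}
\end{equation}
and one in inequality form is
\begin{equation}\label{prog:ineq}
\begin{aligned}
&\text{minimize}&&q^\tp x\\
&\text{subject to}&&P(x)\coloneqq P_0+x_1P_1+\dots+x_nP_n\in\SDD{d},
\end{aligned}
\end{equation}
where $C_i,P_i\in\mathbb{S}^d$. Replacing $\SDD{d}$ by $(\psd{d})_k$ gives the two forms of a \emph{$k$th order cone program}, or $k$OCP. By Lemma~\ref{lem:char}, SDD programs are exactly the $2$OCPs. An SOCP is
\begin{equation}\label{prog:socp}
\begin{aligned}
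&\text{minimize}&&q^\tp x\\
&\text{subject to}&&\|A_ix+b_i\|_2\le c_i^\tp x+f_i,\quad i=1,\dots,s,\\
&&&Bx=e.
\end{aligned}
\end{equation}
We say that one program is \emph{cast} as a second if a linear map takes the feasible set of the second onto that of the first and preserves objective values. This relation is transitive, preserves optimal values, and takes optimal solutions onto optimal solutions.

\begin{theorem}[Ding--Lim]\label{thm:main}
A program of any of the types \eqref{prog:std}, \eqref{prog:ineq}, \eqref{prog:socp} can be cast as an explicit program of polynomial size of each of the other two types. Casting \eqref{prog:socp} as \eqref{prog:ineq} requires no additional variables.
\end{theorem}

For the passage from SOCP to SDD we use, as in \cite{DL18}, the familiar arrow matrix
\[
W(t,u)\coloneqq\begin{bmatrix}tI_m&u\\u^\tp&t\end{bmatrix},\qquad t\in\mathbb{R},\quad u\in\mathbb{R}^m,
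\]
but we test it directly against the definition \eqref{eq:sdd}. The resulting inequalities are closely related to the separable formulation of the second-order cone in \cite[Corollary~2]{VDHL17}.

\begin{lemma}\label{lem:arrow}
$W(t,u)\in\SDD{m+1}$ if and only if $\|u\|_2\le t$.
\end{lemma}

\begin{proof}
Normalize the last entry of the scaling to be $1$. Then $W(t,u)$ is SDD exactly when there are $v_1,\dots,v_m>0$ with
\[
tv_i\ge|u_i|\quad\text{for all } i,\qquad t\ge\sum\nolimits_i|u_i|v_i.
\]
These inequalities give $t\ge0$ and $t^2\ge\sum_i|u_i|\,tv_i\ge\|u\|_2^2$. Conversely, let $\|u\|_2\le t$. Take $v_i=|u_i|/t$ if $u_i\ne0$, in which case $t>0$, and $v_i=1$ if $u_i=0$. Then $tv_i\ge|u_i|$. The sum $\sum_i|u_i|v_i$ is $0$ if $u=0$ and $\|u\|_2^2/t$ otherwise, and in both cases it is at most $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first cast \eqref{prog:socp} as \eqref{prog:ineq}. By Lemma~\ref{lem:arrow} and \eqref{eq:block}, a vector $x$ is feasible for \eqref{prog:socp} if and only if
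\[
\diag\bigl(W(c_1^\tp x+f_1,A_1x+b_1),\ \dots,\ W(c_s^\tp x+f_s,A_sx+b_s),\ Bx-e,\ e-Bx\bigr)
\]
is SDD. This matrix is affine in $x$.

Next we cast \eqref{prog:ineq} as \eqref{prog:std} by the usual splitting of free variables. Impose on $X\in\mathbb{S}^{d+2n}$ the linear equations which say that $X=\diag(P(y-z),y,z)$, where $y,z\in\mathbb{R}^n$ are its last $2n$ diagonal entries, and minimize $q^\tp(y-z)$. By \eqref{eq:block}, such an $X$ is SDD if and only if $P(y-z)\in\SDD{d}$ and $y,z\ge0$. Every vector is a difference of two nonnegative vectors, so $X\mapsto y-z$ maps the new feasible set onto the old one.

Finally we cast \eqref{prog:std} as \eqref{prog:socp}. By Lemma~\ref{lem:char} we may replace the constraint $X\in\SDD{d}$ by \eqref{eq:lift} with $A=X$, taking the $w_{ij}$ as additional variables. The result is an SOCP, since a linear inequality is a constraint in \eqref{prog:socp} with $A_i=0$ and $b_i=0$.
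\end{proof}

Since $(\psd{d})_1$ is the cone of nonnegative diagonal matrices and $(\psd{d})_d=\psd{d}$, we recover the three identifications of \cite{DL18}:
\begin{itemize}
\item order $k=1$ gives LP;
\item order $k=2$ gives SOCP;
\item order $k=d$ gives SDP.
\end{itemize}

\section{Sum-of-squares cone}\label{sec:sos}

For completeness we include the translation to polynomials. It is the standard Gram matrix argument, as in \cite[Theorem~3.6]{AM19} and \cite[Theorems~4.3 and~4.5]{DL18}.

Let $m(\xi)$ be the vector of the $h$ monomials of degree at most $r$ in the variables $\xi$. Call a vector \emph{$k$-sparse} if it has at most $k$ nonzero entries. A polynomial of degree at most $2r$ is $k\ddsos$ if it is a sum of squares $(g^\tp m(\xi))^2$ with each $g$ $k$-sparse. For $k=2$ these are the SDSOS polynomials of \cite{AM19}. A \emph{$k\ddsos$ program} minimizes $q^\tp x$ subject to finitely many polynomials, with coefficients affine in $x$, being $k\ddsos$.

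\begin{prop}
For every $k$, the $k\ddsos$ programs and the two forms of $k$OCP can be cast as one another. In particular, SDSOS programming is equivalent to SOCP.
\end{prop}

\begin{proof}
Factoring each positive semidefinite summand shows that $(\psd{d})_k$ consists of the sums of matrices $gg^\tp$ with $g$ $k$-sparse. Deleting coordinates or inserting zeros keeps a vector $k$-sparse, so \eqref{eq:block} holds for these cones as well. As in the proof of Theorem~\ref{thm:main}, we may therefore merge conic constraints into one, encode a linear equation by two $1\times1$ blocks, and split free variables. This casts each form of $k$OCP as the other.

Since $(g^\tp m)^2=m^\tp gg^\tp m$, a polynomial is $k\ddsos$ if and only if it equals $m^\tp Gm$ for some $G\in(\psd{h})_k$. Taking the entries of $G$ as new variables and equating coefficients casts a $k\ddsos$ program as a $k$OCP. Conversely, $P(x)\in(\psd{d})_k$ if and only if the quadratic form $\xi^\tp P(x)\xi$ is $k\ddsos$. Indeed, if this form is a sum of squares of affine functions, setting $\xi=0$ shows that they are all linear, and a symmetric matrix is determined by its quadratic form. The last assertion follows from Theorem~\ref{thm:main}.
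\end{proof}

\section{Appendix}

We record a second proof of Lemma~\ref{lem:elim}. It has no induction or cases and does not need the sign condition. In exchange it uses the standard fact that the set of nonnegative combinations of finitely many vectors in a Euclidean space is closed \cite[Theorem~19.1]{Roc70}. The idea that a convex cone meets its dual is classical; see \cite{Gad52}.

\begin{lemma}
For every $M\in\psd{d}$ there is a $v>0$ with $Mv\ge0$.
\end{lemma}

\begin{proof}
Write $M=F^\tp F$. The set $\{Fv: v_1,\dots,v_d\ge1\}$ is a translate of the cone generated by the columns of $F$. It is therefore closed and contains a point $Fv$ of least norm. Increasing $v_i$ by $\delta>0$ cannot decrease this norm, so $2\delta(Mv)_i+\delta^2m_{ii}\ge0$. Dividing by $\delta$ and letting $\delta\to0$ gives $(Mv)_i\ge0$.
\end{proof}

\end{document}
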